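# Half a Lifetime: Identification and Estimation of Rank Mobility from Incomplete Income Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based measures of intergenerational mobility refer to lifetime incomes, but panels cover only part of each life. I ask how large that part must be. Lifetime income is average log income over a finite working life. Individuals differ freely in income level and growth, and annual shocks have an unknown, possibly skewed, distribution from a nonparametric class. If a fraction $\lambda$ of the working life is observed around mid-life, the minimax rate for the rank–rank slope is $n^{-\min\{\lambda,1/2\}}$, up to logarithms when $\lambda<1/2$. Explicit estimators attain it. Machine learning offers no gradual substitute for the missing years: root-$n$ estimation is possible if and only if each generation is either observed for at least half of its working life or predicted with error $O(n^{-1/4})$. In the same model, the intergenerational elasticity needs only a few years of data, whereas root-$n$ estimation of a transition probability needs the whole life.

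## 1. Introduction

Comparisons of opportunity across places and cohorts increasingly rest on the rank–rank slope, which relates a child's position in the income distribution to that of the parents (Chetty et al., 2014). The positions of interest are positions in lifetime income. Surveys and tax records contain a window of each life, so researchers rank window averages instead. This often produces less bias for ranks than for the intergenerational elasticity (IGE), but the bias does not vanish as the sample grows (Nybom and Stuhler, 2017).

Existing corrections take one of two routes. The first treats the noise in a window average as small and removes the leading term of the bias (Kitagawa, Nybom and Stuhler, 2018; Jochmans and Weidner, 2019). It is not consistent for a window of fixed length. The second studies the distribution of a latent permanent component (An, Wang and Xiao, 2022; Callaway, Li and Murtazashvili, 2021). With normal shocks and no parametric restrictions, such distributions can generally be learned only at logarithmic rates (Carroll and Hall, 1988).

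Puerta-Cuartas (2026) works with a different target. He defines permanent income as the realized average of log income over $T$ years and uses the linearity of this definition to obtain a root-$n$ debiased estimator of the IGE. Ranks are nonlinear, so his argument does not apply to them. His definition nevertheless raises a question that has no counterpart for a latent component: what *fraction* of the $T$ years must be observed to estimate rank mobility at the parametric rate?

This paper shows that the answer is one half. I use a nonparametric version of the income process in his simulations, with heterogeneous levels and growth. If the less well observed generation is seen for a fraction $\lambda<1/2$ of its working life, the best attainable rate is $n^{-\lambda}$, up to logarithms. For $\lambda\ge1/2$ it is $n^{-1/2}$. The reason is that a finite life does not average its shocks away, and the shocks that remain smooth the distribution of lifetime income. A rank compares two lifetime incomes, so it receives this smoothing twice.

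The paper makes two contributions. First, it gives estimators and lower bounds that establish this rate without knowledge or symmetry of the shock distribution. Second, it determines when predictions from observable characteristics can replace missing years. One might expect the usual $n^{-1/4}$ accuracy requirement to weaken as the window grows. It stays exactly the same until the window reaches half a lifetime, and then it disappears. The closest statistical result is that of Butucea (2007), discussed after Theorem 2.

Section 2 presents the model. Section 3 gives the results on identification, estimation and inference. Section 4 treats serial correlation and early-career windows, and Section 5 concludes. The Appendices contain the proofs.

## 2. Lifetime Ranks and Mid-life Income Windows

Let $Y_{gt}$ be log income at age $t=1,\dots,T$ for generation $g\in\{f,c\}$, father or child. Following Puerta-Cuartas (2026), permanent income is $Y_g^P=T^{-1}\sum_tY_{gt}$. With $F_g$ its distribution function, the rank–rank slope is
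$$\rho_0=\operatorname{Corr}\big(F_f(Y_f^P),F_c(Y_c^P)\big).$$

The data are $n$ i.i.d. families $W_i$. Each record contains characteristics $X$ and the incomes at a set of ages $\mathcal M_g$. This set is symmetric about the middle of working life and has $T_g\ge5$ elements. Write
$$\lambda_g=T_g/T,\qquad \lambda=\min\{\lambda_f,\lambda_c\},\qquad \tau_t=t-(T+1)/2 .$$
Fix $K>3$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $T$ and $K$, and $n$ is large.

**Assumption 1-RR (Annual Income Process).** *Log income satisfies*
$$Y_{gt}=\kappa_{gt}+A_g+B_g\tau_t+\epsilon_{gt},$$
*where the age profile $\kappa_{gt}$ is nonrandom. The family's type $(X,A_f,B_f,A_c,B_c)$ and its $2T$ shocks are mutually independent. The shocks of generation $g$ have a common distribution with mean zero and characteristic function $\phi_g$. Moreover, $\mathbb E A_g^4\le K$ and $\mathbb E\epsilon_{gt}^4\le K$.*

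The distribution of the type is otherwise unrestricted. In particular, a child's income growth may depend on the father's income level, which is a main source of life-cycle bias. The substantive restrictions are that shocks are independent of types and over time. Section 4 relaxes the second for normal shocks.

**Assumption 2-RR (Shocks No Smoother than Normal).** *For all $x>0$ and $y\ge1$,*
$$|\phi_g(x)|\le K/x,\qquad |\phi_g(x)|^{y^2}\le|\phi_g(xy)|\le|\phi_g(x)|.$$

The first condition holds, for some $K$, whenever the density has bounded variation. The second holds for every scale mixture of normals, by Jensen's inequality, and therefore for Laplace, logistic and Student shocks. It involves only $|\phi_g|$ and is preserved by convolution, so it also covers centered gamma and asymmetric Laplace shocks. Its left inequality is an equality for normal shocks.

Let $Z_g$ be the average of $Y_{gt}$ over $\mathcal M_g$. Up to additive constants,
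$$Z_g=A_g+U_g,\qquad Y_g^P=A_g+V_g,$$
where $U_g$ and $V_g$ average the shocks over the window and over the life. Choose two disjoint pairs of ages $\{t,T+1-t\}$ and $\{j,T+1-j\}$ in $\mathcal M_g$ and set
$$R_g=Y_{gt}+Y_{g,T+1-t}-Y_{gj}-Y_{g,T+1-j}.$$
This contrast removes both $A_g$ and $B_g$.

The IGE is easy in this model. It equals
$$\frac{\operatorname{Cov}(Z_f,Z_c)}{\operatorname{Var}(Z_f)-(T_f^{-1}-T^{-1})\operatorname{Var}(R_f)/4},$$
so every window gives a root-$n$ estimator. Transition probabilities lie at the other extreme. Let $P_{\rm up}$ be the probability that a child's permanent income is above its median, given that the father's is below its median.

**Proposition 1.** *Under Assumptions 1-RR and 2-RR, every estimator of $P_{\rm up}$ has worst-case mean absolute error $\gtrsim n^{-\lambda/2}(\log n)^{-3}$.*

Any missing year therefore rules out the root-$n$ rate for $P_{\rm up}$. The rank–rank slope falls between these two cases.

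## 3. Identification, Estimation, and Inference for the Rank–Rank Slope

### 3.1 Nonparametric Identification

The characteristic functions of $U_g$ and $V_g$ have moduli
$$a_g(x)=|\phi_g(x/T_g)|^{T_g},\qquad b_g(x)=|\phi_g(x/T)|^{T}.$$
Both are identified, because $|\mathbb Ee^{ixR_g}|=|\phi_g(x)|^4$. For $s=(s_f,s_c)$, let $a(s)=a_f(s_f)a_c(s_c)$ and $b(s)=b_f(s_f)b_c(s_c)$. For three independent families, define
$$\Delta_f=Z_{f,1}-Z_{f,2},\qquad \Delta_c=Z_{c,1}-Z_{c,3},\qquad H(s)=\mathbb E[\sin(s_f\Delta_f)\sin(s_c\Delta_c)].$$

**Theorem 1.** *Under Assumptions 1-RR and 2-RR, $a$ is strictly positive and*
$$\rho_0=\frac{12}{\pi^2}\int_{(0,\infty)^2}\frac{b(s)^2}{a(s)^2}\,H(s)\,\frac{ds}{s_fs_c},\tag{1}$$
*where the integral converges absolutely.*

The weight $b^2/a^2$ removes the window's shocks and restores the lifetime's. Learning the shock distribution from within-person contrasts is a familiar idea (Horowitz and Markatou, 1996; Arellano and Bonhomme, 2012). Here only its modulus is needed. Ranks depend on differences between people, and differences of shocks are symmetric even when the shocks are not.

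### 3.2 Rate-Optimal Estimation

Let $\hat d_g(x)=|n^{-1}\sum_{j=1}^ne^{ixR_{g,j}}|$, and set
$$\hat a_g(x)=\hat d_g(x/T_g)^{T_g/4},\qquad \hat b_g(x)=\hat d_g(x/T)^{T/4}.$$
Form the products $\hat a$ and $\hat b$ as above. Let $\hat H$ average $\sin(s_f\Delta_f)\sin(s_c\Delta_c)$ over ordered triples of distinct families. The estimator is
$$\hat\rho_n=\frac{12}{\pi^2}\int_{(0,\sqrt n]^2}\frac{\hat b(s)^2}{\max\{\hat a(s)^2,1/n\}}\,\hat H(s)\,\frac{ds}{s_fs_c}.\tag{2}$$
The floor in the denominator follows Neumann (1997) and Hall and Meister (2007). No bandwidth has to be selected.

Let $\mathcal R_n=\inf_{\hat\rho}\sup\mathbb E|\hat\rho-\rho_0|$, where the infimum is over all estimators and the supremum is over all distributions satisfying the two assumptions.

**Theorem 2 (Half a Lifetime).** *If $\lambda\ge1/2$, then $\mathcal R_n\asymp n^{-1/2}$. If $\lambda<1/2$, then*
$$n^{-\lambda}(\log n)^{-3}\lesssim\mathcal R_n\lesssim n^{-\lambda}(\log n)^2 .$$
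*The estimator (2) attains the upper bounds for $\lambda\ne1/2$, and a split-sample variant does so for $\lambda=1/2$. The lower bounds hold even if the shocks are known to be standard normal.*

The exponent comes from Assumption 2-RR with $y=T/T_g$, which gives
$$b_g\le a_g^{\lambda_g},\qquad\text{and hence}\qquad b\le a^\lambda .\tag{3}$$
An oscillation in the distribution of types is damped by the factor $a$ in the data, and it becomes undetectable once $a<n^{-1/2}$. In lifetime income it is damped only by $b$, which can still be as large as $n^{-\lambda/2}$. This explains Proposition 1. In (1) the damping is $b^2$, which explains Theorem 2. The two generations enter symmetrically, so a short window for children is as costly as a short window for fathers.

Butucea (2007) estimates the squared $L^2$ norm of a density observed with known noise. When signal and noise have characteristic functions of order $e^{-\alpha x^2}$ and $e^{-\gamma x^2}$, her Theorem 3 gives the root-$n$ rate if $\alpha>\gamma$. For known normal shocks this is the inequality $\lambda>1/2$, so the benefit of double smoothing already appears in her work. Her Theorem 4 gives an upper bound for $\alpha\le\gamma$, but her lower bound excludes this case. Theorem 2 proves both directions for a cubic functional of a bivariate distribution, with the noise unknown in a nonparametric class. Polyanskiy, Suresh and Wu (2017) also find a threshold at one half, with a different exponent, for recovering binary vectors with erased coordinates.

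### 3.3 Asymptotic Theory and Inference

Above the threshold, inference is conventional. Below it, one might suspect that the slow rate arises only at unusual income distributions. The second part of the next result shows that it also arises at ordinary ones. Let $p_\ell$ denote the $N(0,\ell)$ density.

**Theorem 3.**

*(i) Under Assumptions 1-RR and 2-RR with $\lambda>1/2$, there is a mean-zero, square-integrable $\psi$ such that*
$$\sqrt n(\hat\rho_n-\rho_0)=n^{-1/2}\textstyle\sum_i\psi(W_i)+o_p(1).$$

*(ii) Let the shocks be standard normal, let $\kappa_{gt}=B_g=0$, and let there be no covariates. Suppose that $(A_f,A_c)$ has a density $q_*$ with $q_*(x,y)\ge c_*(1+|x|)p_\ell(x)$ for all $x$ and all $|y|\le1$, where $c_*,\ell>0$. Fix an integer $m\geq 0$. Let $\mathcal N$ contain the densities $q$ such that $|q-q_*|\le q_*/2$ and the derivatives of $q-q_*$ up to order $m$ are bounded by one. If a confidence interval has asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal N$, then under $q_*$, with probability at least $1-2\alpha-o(1)$, its length exceeds a constant multiple of*
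$$n^{-(T_f+1/\ell)/(T+1/\ell)}(\log n)^{-m-3/2}.$$

When $\mathbb E\psi^2>0$, part (i) justifies a Student interval based on estimates from a fixed number of equal, disjoint subsamples (Ibragimov and Müller, 2010).

Part (ii) follows the logic of Low (1997). If $q_*$ is bounded below by $c_*e^{-C|x|}$ for $|y|\le 1$, corresponding to Pareto tails in levels, then every $\ell$ is admissible and the exponent approaches $\lambda_f$. If $q_*$ is bivariate normal, any $\ell<\operatorname{Var}(A_f\mid A_c)$ is admissible. Even with exactly lognormal incomes, therefore, no uniformly valid interval has root-$n$ length when $T_f<(T-1/\ell)/2$.

### 3.4 Machine Learning Predictions and Missing Years

Debiased estimators use characteristics to predict missing incomes, and they typically require predictions accurate to order $n^{-1/4}$ (Chernozhukov et al., 2022; Puerta-Cuartas, 2026). I study this requirement in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023).

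The researcher has predictions $M_g=\hat\mu_g(X)$, trained on other data, and knows only that
$$\mathbb EM_g^4\le K,\qquad \mathbb E(A_g-M_g)^2\le r_{g,n}^2 .$$
Let $\mathcal R_n^{ML}$ be the minimax risk over all distributions and predictors satisfying these bounds and Assumptions 1-RR and 2-RR.

**Theorem 4.** *$\mathcal R_n^{ML}=O(n^{-1/2})$ if and only if, for each $g\in\{f,c\}$,*
$$T_g\ge T/2\qquad\text{or}\qquad r_{g,n}=O(n^{-1/4}).$$

One generation may satisfy the first condition and the other the second. Within a generation, however, years and predictions cannot be traded against each other. With a 31-year working life, fifteen observed years require the same order of prediction accuracy as five.

The lower bounds in Theorems 2 and 4 persist when the type is an unknown function of $X$ (Appendix B.1). The prediction errors $Y_{gt}-\mathbb E[Y_{gt}\mid X]$ are then i.i.d. shocks, so the orthogonality conditions of Puerta-Cuartas (2026, Assumption 1-NP) hold exactly.

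## 4. Serial Correlation and Early-Career Windows

Income shocks are serially correlated, and children are usually observed when young. With normal shocks, both features can be handled by redefining $\lambda_g$.

Retain Assumption 1-RR for the types. Let $\epsilon_f$ and $\epsilon_c$ be stationary, mean-zero normal vectors, independent of each other and of the type. Their autocovariances vanish beyond a known lag $h$, and their covariance matrices $\Sigma_g$ have eigenvalues in $[1/K,K]$. Let $\mathcal M_g$ be any $T_g\ge h+3$ consecutive ages. Let $u_g$ be the error variance of the generalized least squares (GLS) estimator of $A_g$ in one person's regression of income on $(1,\tau_t)$, and let $v_g=\operatorname{Var}(V_g)$.

**Proposition 2.** *Let $\lambda=\min_g v_g/u_g\neq 1/2$. Then the rates in Theorem 2 hold, with constants that may depend on $(\Sigma_f,\Sigma_c)$. The upper bounds are attained without knowledge of these matrices, and the lower bounds hold even when they are known.*

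The general rule is thus that the window's noise variance must be less than twice the lifetime's. For $h=0$ and a window centered $\bar\tau_g$ years from mid-life,
$$\frac{v_g}{u_g}=\frac{T_g/T}{1+12\bar\tau_g^2/(T_g^2-1)} .$$

Take the working life in Puerta-Cuartas's application, ages 25 to 55, so that $T=31$. Eleven years centered at age 40 give a ratio of $11/31$. Eleven years starting at age 25 give $1/31$. A cohort followed from age 25 reaches $0.47$ at age 46 and $0.54$ at age 47. In this model, and without accurate predictions, its rank mobility can be estimated at the root-$n$ rate only once it has turned 47.

## 5. Conclusions

Defining permanent income as a finite average gives the three standard mobility measures different data requirements. For root-$n$ estimation, the IGE needs a few years, the rank–rank slope needs half of the working life, and the median transition probability needs all of it. For the rank–rank slope, predictions compensate for a shorter window exactly when their error is $O(n^{-1/4})$.

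These are statements about rates, and I have not evaluated finite-sample performance. Three questions remain open. The first is the exact logarithmic factor in Theorem 2. The second is the exact rate when the condition of Theorem 4 fails. The third is the threshold when the volatility of shocks depends on the type.

## Appendix A: Identification and Upper Bounds

Write $\delta=n^{-1/2}$ and $\|\cdot\|_m$ for the $L^m$ norm. Define $\Delta_g^A$ and $\Delta_g^M$ like $\Delta_g$, with $A_g$ or $M_g$ in place of $Z_g$.

I use Hoeffding's variance formula in the following form. The average of a kernel $k(W_1,W_2,W_3)$ over ordered distinct triples has
$$\operatorname{Var}\lesssim\sum_{\emptyset\ne J\subset\{1,2,3\}}n^{-|J|}\,\big\|\mathbb E[k\mid W_j,\,j\in J]\big\|_2^2 .\tag{A1}$$
By Jensen's inequality, each norm can only increase if we condition instead on all three types and on the shocks of the families in $J$.

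### A.1 Proof of Theorem 1

For large $y$, Assumption 2-RR gives
$$|\phi_g(x)|\ge|\phi_g(x/y)|^{y^2}\ge\big(1-Kx^2/(2y^2)\big)^{y^2}.$$
Letting $y\to\infty$ yields $|\phi_g(x)|\ge e^{-Kx^2/2}$. Hence
$$a_g>0,\qquad a_g(x)\gtrsim1\ \text{ for }x\le1,\qquad a_g(x)+b_g(x)\lesssim\min\{1,x^{-5}\}.\tag{A2}$$

Let $V_g'$ be an independent copy of $V_g$. The difference $V_g-V_g'$ has the integrable characteristic function $b_g^2$. By Fourier inversion,
$$S_g(z):=\mathbb E\operatorname{sgn}(z+V_g-V_g')=\frac2\pi\int_0^\infty b_g(x)^2\,\frac{\sin(xz)}{x}\,dx .$$
By (A2), $S_g'$ and $S_g''$ are bounded.

Permanent incomes are continuously distributed, so
$$\rho_0=3\,\mathbb E[\operatorname{sgn}(Y^P_{f,1}-Y^P_{f,2})\operatorname{sgn}(Y^P_{c,1}-Y^P_{c,3})].$$
Conditioning on the types gives
$$\rho_0=3\,\mathbb E[S_f(\Delta_f^A)S_c(\Delta_c^A)],\qquad H(s)=a(s)^2\,\mathbb E[\sin(s_f\Delta_f^A)\sin(s_c\Delta_c^A)].\tag{A3}$$
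Let $\omega(s)=\min\{1,s_f\}\min\{1,s_c\}$. By Cauchy–Schwarz, $\mathbb E|\sin(s_f\Delta_f^A)\sin(s_c\Delta_c^A)|\lesssim\omega(s)$. Substituting the integrals for $S_f$ and $S_c$ and applying Fubini's theorem proves (1). We have also shown that $|H|\lesssim\omega a^2$. ∎

### A.2 Upper Bounds in Theorem 2 for $\lambda\ne1/2$

Define
$$a_*=\max\{a,\delta\},\qquad\hat a_*=\max\{\hat a,\delta\},\qquad\xi=1+(|\hat a-a|+|\hat b-b|)/\delta .$$
The quantities $\hat a$ and $\hat b$ are Lipschitz functions of averages of bounded variables. Every moment of $\xi$ is therefore bounded uniformly in $s$ and $n$. Directly from the definitions,
$$a_*\le\xi\hat a_*,\qquad|a-\hat a_*|\le\delta\xi,\qquad\hat b\le(b+\delta)\xi,\qquad|\hat b^2-b^2|\le2\delta(b+\delta)\xi^2 .\tag{A4}$$

We first show that
$$\|\hat H-H\|_2\lesssim\omega\,\delta\,a_* .\tag{A5}$$
Since $\|\sin(s_g\Delta_g)\|_4\lesssim\min\{1,s_g\}$, the terms of (A1) with $|J|\ge2$ contribute $\lesssim\omega^2\delta^4$.

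For $|J|=1$, condition on all types and on one family's shocks. The conditional mean of the kernel is then the product of the conditional means of its two sines. In each sine, at least one copy of $U_g$ is integrated out, so its conditional mean is at most $a_g(s_g)$ in absolute value. That conditional mean also has $L^4$ norm $\lesssim s_g$. By (A2), its $L^4$ norm is $\lesssim a_g(s_g)\min\{1,s_g\}$. These terms therefore contribute $\lesssim\omega^2a^2\delta^2$, which proves (A5).

The error in the integrand is
$$e_n(s):=\frac{\hat b^2\hat H}{\hat a_*^2}-\frac{b^2H}{a^2}=\hat b^2\,\frac{\hat H-H}{\hat a_*^2}+\hat b^2\,\frac H{a^2}\,\frac{a^2-\hat a_*^2}{\hat a_*^2}+(\hat b^2-b^2)\frac H{a^2}.$$
By (A4), $|a^2-\hat a_*^2|/\hat a_*^2\le2\xi^3\delta/a_*$. Combining (A4), (A5) and Hölder's inequality gives
$$\|e_n(s)\|_{3/2}\lesssim\omega\,\delta\left(\frac{(b+\delta)^2}{a_*}+b+\delta\right)\lesssim\omega\,\delta\left(\frac{b^2}{a_*}+b+\delta\right).\tag{A6}$$

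Let $\nu(ds)=\omega(s)\,ds/(s_fs_c)$. The square $(0,\sqrt n]^2$ has $\nu$-measure $\lesssim(\log n)^2$. By (A2), every positive power of $b$ is $\nu$-integrable, and the part of (1) outside the square is $\lesssim\delta^2$.

If $\lambda>1/2$, then (3) gives $b^2/a_*\le b^{2-1/\lambda}$, and integrating (A6) yields a risk $\lesssim\delta$. If $\lambda<1/2$, then $\delta b^2/a_*\le\delta a_*^{2\lambda-1}\le\delta^{2\lambda}$, and the risk is $\lesssim n^{-\lambda}(\log n)^2$. ∎

### A.3 Proof of Theorem 3(i)

Fix $s$. Since $a(s)>0$, the floor is inactive with probability tending to one. The projection of the U-statistic $\hat H$ and the delta method give
$$\sqrt n\,e_n(s)=n^{-1/2}\textstyle\sum_i\psi_s(W_i)+\zeta_n(s),\qquad\zeta_n(s)=o_p(1),$$
where $\psi_s$ has mean zero, is bounded for each $s$, and is jointly measurable.

Let $\bar e=\omega\,(b^{2-1/\lambda}+b)$, which is integrable against $ds/(s_fs_c)$. The central limit theorem, Fatou's lemma and (A6) imply $\|\psi_s\|_2\lesssim\bar e(s)$. Thus $\psi=12\pi^{-2}\int\psi_s\,ds/(s_fs_c)$ exists in $L^2$.

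Moreover, $\|\zeta_n(s)\|_{3/2}\lesssim\bar e(s)+\delta\omega(s)$. By uniform integrability, $\mathbb E|\zeta_n(s)|\to0$ for each $s$. The term $\delta\omega$ contributes $O(\delta\log^2n)$ on the square, and dominated convergence applies to the rest. The integral of $\zeta_n$ over the square therefore tends to zero in $L^1$. The contributions from outside the square vanish as well. ∎

### A.4 Sufficiency in Theorem 4, and Theorem 2 at $\lambda=1/2$

Estimate $\hat a_g$ and $\hat b_g$ on the first half of the sample. On the second half, average $3\hat k_f\hat k_c$ over ordered distinct triples, with the factors chosen as follows.

If $T_g\ge T/2$, set
$$\hat k_g=\frac2\pi\int_0^{\infty}\hat w_g(x)\frac{\sin(x\Delta_g)}x\,dx,\qquad\hat w_g(x)=\frac{\hat b_g(x)^2\,1\{x\le\sqrt n\}}{\max\{\hat a_g(x)^2,1/n\}}.$$
This factor uses no prediction, so the argument also covers Theorem 2 at $\lambda=1/2$.

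Otherwise $r_{g,n}^2=O(\delta)$, and constants may depend on this bound. Set
$$\hat k_g=\hat S_g(\Delta_g^M)+\hat S_g'(\Delta_g^M)(\Delta_g-\Delta_g^M),\qquad\hat S_g(z)=\frac2\pi\int_0^{\sqrt n}\hat b_g(x)^2\frac{\sin(xz)}x\,dx .$$

Let $\mathcal F$ be generated by the first half and by the types of a triple from the second half. Let $L=1+\sum_g(|\Delta_g^A|+|\Delta_g^M|)$, with $M_g=0$ if there is no prediction, so that $\mathbb EL^4\lesssim1$. Define $D_g=\mathbb E[\hat k_g\mid\mathcal F]-S_g(\Delta_g^A)$. Let $k_{g,J}$ be the mean of $\hat k_g$ given $\mathcal F$ and the shocks of the families in $J$. We verify two properties for each kind of factor.

**(B)** $\mathbb E|D_g|+\mathbb ED_g^2\lesssim\delta$.

**(V)** There is a function $\Gamma$ of the first half, with $\mathbb E\Gamma^2\lesssim1$, such that $\mathbb E[k_{g,J}^2\mid\mathcal F]$ is at most $nL^2\Gamma$ if $J$ contains both families entering $\Delta_g$, and at most $L^2\Gamma$ otherwise.

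These properties suffice. The two factors are independent given $\mathcal F$. By (A3) and (B), the bias conditional on the first half has mean absolute value at most
$$3(\mathbb E|D_f|+\mathbb E|D_c|+\|D_f\|_2\|D_c\|_2)\lesssim\delta .$$
A nonempty set $J$ contains at most $|J|-1$ of the pairs $\{1,2\}$ and $\{1,3\}$. By (V), $\mathbb E[k_{f,J}^2k_{c,J}^2]\lesssim n^{|J|-1}$. The expected conditional variance is then $\lesssim1/n$ by (A1).

From here on, drop the subscript $g$ on functions and define $a_*$, $\hat a_*$ and $\xi$ for a single generation. The inequalities (A4) still hold.

*The prediction factor.* Let $\Xi=\sup_z|\hat S'(z)-S'(z)|$. By (A4), for every $m$,
$$\|\Xi\|_m\lesssim\int_0^{\sqrt n}\delta(b+\delta)\,dx+\int_{\sqrt n}^\infty b^2\,dx\lesssim\delta .$$
Also $|\hat S(z)-S(z)|\le\Xi|z|$. With $e=\Delta_g^A-\Delta_g^M$, Taylor's theorem gives $|D_g|\lesssim\Xi L+\min\{e^2,|e|\}$. Since $\mathbb Ee^2\le4r_{g,n}^2$, (B) follows. Property (V) follows from $|\hat k_g|\lesssim(1+\Xi)(|\Delta_g^M|+|\Delta_g|)$.

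*The window factor: variance.* Here $b^2\le a$ by (3), so (A4) gives $\hat wa_*\le4\xi^4$. Hence $\hat wa\le4\xi^4$ and $\hat w\le4\sqrt n\,\xi^4$. By (A2), the part of $\hat k_g$ from $x\le1$ is $\lesssim|\Delta_g|\int_0^1\xi^4dx$.

For the part from $x>1$, note that $U_g$ has a density $\lesssim1$, because $a$ is integrable. Plancherel's theorem then bounds the conditional second moment by a constant times

- $\int_1^\infty\hat w^2x^{-2}dx$, if neither copy of $U_g$ is integrated out;
- $\int_1^\infty\hat w^2a^2x^{-2}dx$, if one copy is integrated out.

If both copies are integrated out, the second bound still holds by Jensen's inequality. Thus (V) holds with $\Gamma$ a multiple of $\int_0^\infty\xi^8(1+x^2)^{-1}dx$.

*The window factor: bias.* We have
$$|D_g|\lesssim L\int_0^\infty|\hat wa^2-b^2|\min\{1,1/x\}\,dx .$$
The range $x>\sqrt n$ contributes $\lesssim\delta$ to the integral. For $x\le\sqrt n$, write
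$$\hat wa^2-b^2=(\hat b^2-b^2)\frac{a^2}{\hat a_*^2}+b^2\Big(\frac{a^2}{\hat a_*^2}-\frac{a^2}{a_*^2}\Big)+b^2\Big(\frac{a^2}{a_*^2}-1\Big).$$
By (A4) and $b^2\le a$,
$$|\hat wa^2-b^2|\le2\xi^4\delta(b+\delta)+2\xi^2|\hat a-a|+b^2\,1\{a<\delta\}.$$

The first term integrates to $O(\delta)$ in $L^2$. For the second, apply the mean value theorem to $d\mapsto d^{T_g/4}$. Since $T_g\ge5$,
$$\|\hat a-a\|_4\lesssim\delta\,|\phi(x/T_g)|^{T_g-4}+\delta^{T_g/4}\lesssim\delta\min\{1,1/x\}+\delta^{5/4},$$
which also integrates to $O(\delta)$.

For the third term, monotonicity of $|\phi|$ gives $\{a<\delta\}=(x_0,\infty)$ for some $x_0>0$. On $(x_0,2x_0]$ we have $b^2\le\delta$, which contributes at most $\delta\log2$. For $x>2x_0$, the inequalities $T_g\le T\le2T_g$ give $b(x)\le a(x/2)<\delta$. Hence $b(x)^2\le\delta\,a(x/2)$, which integrates to $O(\delta)$. Therefore $\|D_g\|_2\lesssim\delta$, proving (B). ∎

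## Appendix B: Lower Bounds and Serial Correlation

In B.1 and B.2 the shocks are standard normal and $\kappa_{gt}=B_g=0$. The model and $\rho_0$ are symmetric in the two generations, so it suffices to treat fathers. Write $u=1/T_f$ and $v=1/T$, so that $\lambda_f=v/u$. The mean $Z_f\sim N(A_f,u)$ is sufficient for $A_f$, wherever the observed ages are placed.

For $\theta,\ell>0$, define
$$\varsigma(x)=\sin(\theta x)\,p_\ell(x),\qquad\Lambda=\frac{\theta^2\ell u}{\ell+u}.$$
Completing the square gives, for $w>0$,
$$(p_w*\varsigma)(z)=\exp\Big(-\frac{\theta^2\ell w}{2(\ell+w)}\Big)\sin\Big(\frac{\theta\ell z}{\ell+w}\Big)\,p_{\ell+w}(z).\tag{B1}$$

### B.1 Proposition 1 and the Lower Bounds in Theorems 2 and 4

I use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If two distributions of one observation have $\chi^2$-divergence at most $2/n$, then the minimax mean absolute error is at least a universal constant times the difference between their parameter values.

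*The two distributions.* Let $A_c=\pm1$ with equal probabilities, and set $X=M_c=A_c$ and $M_f=0$. For $0<\eta\le1/2$, let $G$ put mass $1-\eta$ at zero and have density $\eta p_\ell$ elsewhere. Under $Q_0$, $A_f\sim G$ independently of $A_c$. Under $Q_1$, the conditional distribution of $A_f$ is $G+\eta A_c\varsigma$. This is a probability distribution because $\varsigma$ is odd and $|\varsigma|\le p_\ell$. Under both,
$$\mathbb E(A_f-M_f)^2=\eta\ell,\qquad\mathbb EA_f^4=3\eta\ell^2 .$$

*Their divergence.* The pair $(X,Z_f)$ is sufficient, so $\chi^2=\eta^2\int(p_u*\varsigma)^2/(p_u*G)$. The denominator exceeds both $\eta p_{\ell+u}$ and $p_u/2$, and $\int p_{3u/2}^2/p_u=2/\sqrt3$. By (B1),
$$\chi^2\le\eta e^{-\Lambda}\quad\text{for every }\ell,\qquad\chi^2\le3\eta^2e^{-\Lambda}\quad\text{for }\ell=u/2 .\tag{B2}$$

*Their parameter values.* Let $I(w)=\int\operatorname{sgn}(z)(p_w*\varsigma)(z)\,dz$. With $N$ standard normal and $\vartheta=\theta\ell/\sqrt{\ell+w}$, (B1) gives
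$$I(w)=\exp\Big(-\frac{\theta^2\ell w}{2(\ell+w)}\Big)\,\mathbb E\sin(\vartheta|N|).$$
Integration by parts shows that $F(\vartheta)=\mathbb E\sin(\vartheta|N|)$ solves $F'=\sqrt{2/\pi}-\vartheta F$. Consequently,
$$F(\vartheta)=\sqrt{2/\pi}\;e^{-\vartheta^2/2}\int_0^\vartheta e^{y^2/2}dy\ \ge\ \sqrt{2/\pi}\;\frac{1-e^{-\vartheta^2/2}}{\vartheta}>0 .$$

The slope is zero under $Q_0$. Under $Q_1$, use (A3) and $\mathbb E[S_c(\Delta_c^A)\mid A_{c,1}]=A_{c,1}S_c(2)/2$ to obtain
$$\rho(Q_1)=\tfrac32S_c(2)\,\eta\,\big[(1-\eta)I(2v)+\eta I(2v+\ell)\big].$$
If $\ell\ge u/2$ and $\Lambda\ge1$, then $\vartheta^2\asymp\ell\Lambda$ for $w\in\{v,2v\}$. Hence
$$\rho(Q_1)\gtrsim\frac{\eta}{\sqrt{\ell\Lambda}}\exp\Big(-\lambda_f\Lambda\,\frac{\ell+u}{\ell+2v}\Big).\tag{B3}$$

Both permanent incomes have median zero, so $1-2P_{\rm up}=\mathbb E[\operatorname{sgn}(Y_f^P)\operatorname{sgn}(Y_c^P)]$, which is also symmetric in the generations. This quantity is zero under $Q_0$. Under $Q_1$ it equals
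$$\mathbb E[\operatorname{sgn}(1+V_c)]\,\eta I(v)\gtrsim\frac{\eta}{\sqrt{\ell\Lambda}}\exp\Big(-\frac{\lambda_f\Lambda}2\,\frac{\ell+u}{\ell+v}\Big).\tag{B4}$$

*First choice of parameters.* Take $\ell=\Lambda=\log n$ and $\eta=(\log n)^{-2}$. Then $\mathbb EA_f^4=3$ and $\chi^2\le1/n$. Inequalities (B3) and (B4) give $n^{-\lambda_f}(\log n)^{-3}$ and $n^{-\lambda_f/2}(\log n)^{-3}$. This proves the lower bound in Theorem 2 for $\lambda<1/2$, and Proposition 1.

*Second choice of parameters.* Take $\ell=u/2$, $\eta\in[n^{-1/2},1/2]$ and $\Lambda=1+\log(n\eta^2)$. Then $\chi^2\le2/n$ by (B2). Since $\lambda_f(\ell+u)/(\ell+2v)=3\lambda_f/(1+4\lambda_f)$, (B3) becomes
$$\sqrt n\,\rho(Q_1)\gtrsim\frac{(n\eta^2)^{(1-2\lambda_f)/(2+8\lambda_f)}}{\sqrt{1+\log(n\eta^2)}}.\tag{B5}$$
Setting $\eta=n^{-1/2}$ gives $\mathcal R_n\gtrsim n^{-1/2}$ for every $\lambda$.

Now suppose that $\lambda_f<1/2$ and that $n^{1/4}r_{f,n}$ is unbounded. Take $\eta=\min\{r_{f,n}^2,1/2\}$, which satisfies the accuracy constraint. Along a subsequence $n\eta^2\to\infty$, and (B5) diverges. This proves necessity in Theorem 4.

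*Types that are functions of $X$.* This step uses a device of Robins and Ritov (1997). Append to $X$ an independent label, uniform on $\{1,\dots,\bar N\}$. Draw a function $\mu$ by choosing its $2\bar N$ values independently from the conditional distribution of $A_f$ given $A_c$ under $Q_j$, and set $A_f=\mu(X)$.

Fix $n$ and let $\bar N\to\infty$. The population distribution of $(A_f,A_c)$ converges almost surely to $Q_j$, weakly and in its second and fourth moments. Its slope converges by (A3). The constraints on $A_f$ hold strictly under $Q_j$, so they hold with probability tending to one. Unless two sampled families share a label, which has probability at most $n^2/\bar N$, the data averaged over $\mu$ are distributed as under $Q_j$ with uninformative labels. The same testing bound therefore applies. ∎

### B.2 Proof of Theorem 3(ii)

Constants here may depend on $q_*$, $\ell$ and $m$. Choose $\theta$ so that $\Lambda=\log n$, and let $\varepsilon=\theta^{-m-1}$. Let $\beta$ be a smooth, even density supported on $[-1,1]$. For $i,j\in\{0,1\}$, define
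$$q_{ij}(x,y)=q_*(x,y)+\varepsilon\big[i\,\varsigma'(x)/\theta+j\,y\,\varsigma(x)\big]\beta(y).$$
The perturbations integrate to zero and are $\lesssim\varepsilon(1+|x|)p_\ell(x)$. Their derivatives up to order $m$ are $O(1/\theta)$. Hence $q_{ij}\in\mathcal N$ for large $n$.

The data are no more informative than $(Z_f,A_c)$. Under $q_*$, the density of this pair is $\gtrsim p_{\ell+u}(z)$ for $|y|\le1$. By (B1), the perturbations change it by $\lesssim\varepsilon e^{-\Lambda/2}(1+|z|)p_{\ell+u}(z)\beta(y)$. Thus $\chi^2\lesssim\varepsilon^2/n$, and the total variation distance between the samples under $q_{ij}$ and $q_*$ tends to zero.

Let $q_f$ and $q_c$ denote the marginals of $q$. By (A3),
$$\rho(q)=3\iint(S_f*q_f)(x)\,(S_c*q_c)(y)\,q(x,y)\,dx\,dy .$$
Neither perturbation changes $q_c$, and only the first changes $q_f$. Writing $\rho_{ij}=\rho(q_{ij})$, we obtain
$$\rho_{11}-\rho_{10}-\rho_{01}+\rho_{00}=\frac{3\varepsilon^2}\theta\int(S_f*\varsigma')\,\varsigma\,dx\ \int(S_c*q_{*c})(y)\,y\,\beta(y)\,dy .$$
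The second integral is a positive constant, because $S_c*q_{*c}$ is strictly increasing and $\beta$ is even. Since $S_f'=2p_{2v}$, the first integral equals $2\int(p_v*\varsigma)^2$. By (B1), it is
$$\gtrsim\exp\Big(-\frac{\theta^2\ell v}{\ell+v}\Big)=n^{-(T_f+1/\ell)/(T+1/\ell)} .$$

Also $\varepsilon^2/\theta\asymp(\log n)^{-m-3/2}$. Some $\rho_{ij}$ therefore differs from $\rho_{00}$ by at least a constant times the stated length. Under $q_*$, the interval contains both values with probability at least $1-2\alpha-o(1)$. ∎

### B.3 Proof of Proposition 2

*Lower bounds.* Set $\kappa_{gt}=0$. Let $\Omega$ be the error covariance matrix of the GLS estimator of $(A_f,B_f)$, so that $\Omega_{11}=u_f$, and let $Z_f$ now denote its first coordinate. Restrict types to $B_f=A_f\Omega_{21}/\Omega_{11}$. The log likelihood ratio of the father's window, against $A_f=0$, is then $(A_fZ_f-A_f^2/2)/u_f$. Thus $Z_f\sim N(A_f,u_f)$ is sufficient, while $Y_f^P\sim N(A_f,v_f)$. The proof in B.1 applies with $u=u_f$ and $v=v_f$.

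*Estimating the covariances.* Second differences of income remove $(A_g,B_g)$, and the window contains at least $h+1$ of them. Their covariances at lags $0,\dots,h$ are the fourth central differences of the autocovariance sequence $\gamma$.

This linear map is injective. If those differences vanish, then $\gamma$ agrees on $|k|\le h+2$ with an even polynomial of degree at most three. That polynomial vanishes at $h+1$ and $h+2$, so it is zero.

Invert the map at the sample covariances from the first half of the sample, and project the resulting matrix onto those with eigenvalues in $[1/K,K]$. The error $E_n=\sum_g\|\hat\Sigma_g-\Sigma_g\|$ satisfies $\|E_n\|_m\lesssim\delta$ for every $m$.

*Upper bounds.* On the second half, let $Z_g$ be the GLS estimator based on $\hat\Sigma_g$. Given the first half, it equals a constant plus $A_g$ plus independent $N(0,\tilde u_g)$ noise. The variance $\tilde u_g$ and its plug-in estimate $\hat u_g$ are within $O(E_n)$ of $u_g$, and $\hat v_g$ is within $O(E_n)$ of $v_g$.

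Use (2) with $\hat a_g(x)=e^{-\hat u_gx^2/2}$ and $\hat b_g(x)=e^{-\hat v_gx^2/2}$, and truncate the result to $[-1,1]$. Conditional on the first half, the proofs in A.1 and A.2 apply with $a_g(x)=e^{-\tilde u_gx^2/2}$ and $\xi\lesssim1+\sqrt nE_n$. The bound (A6) is multiplied by a fixed power of $1+\sqrt nE_n$, whose mean is bounded.

On the event $E_n\le1/\log n$, inequality (3) holds with exponent $\lambda-O(1/\log n)$, which changes the bounds only by constants. The complementary event has probability $O(1/n)$, and on it the error is at most two. ∎
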